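# On mesh-independent convergence rates of alternating minimization for power-law poroelasticity on Cartesian grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization is analyzed for an elasticity equation of $p$-Laplace type coupled with a power-law Darcy flow of exponent $q$. The problem is discretized by multilinear elements on uniform Cartesian grids of width $h$ in dimension $d\in\{2,3\}$. For $p=q=3/2$, Both observed linear, essentially mesh-independent convergence. We show that no growth condition on sublevel sets can account for this: if $1<p<2$ and $1/p-1/q\le 1/d$, the worst-case contraction factor is $1-\Theta(h^{d(2-p)/p})$. Our main result is that on the square with sliding walls, the iteration started from zero nevertheless converges linearly with a factor independent of $h$. This holds for all $1<p\le2$, all $1<q<\infty$ and all bounded loads, and it fails for every $p>2$. On the clamped square we obtain the same conclusion for the full-gradient model with $p,q<2$ and small loads. On the cube with sliding walls and $p<2$, the iteration started from zero has the mesh-independent rate $O(k^{-2p/(2-p)})$.

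**Keywords** Alternating minimization · Linear convergence · Mesh independence · Poroelasticity · $p$-Laplacian · Discrete regularity

## 1 Introduction

*Alternating minimization* solves a two-block convex problem by minimizing over each block in turn. For coupled partial differential equations it yields sequential solvers, such as the undrained split of poroelasticity [6]. The practical question for such a solver is whether the number of iterations stays bounded as the mesh is refined.

For linear poroelasticity, contraction was proved by Mikelić and Wheeler [12]. Linear convergence of splitting schemes is also known for monotone Lipschitz nonlinearities [4] and for a Cahn–Hilliard–Biot model [14]. On the abstract side, Both [5] extended the rates of [2, 3] to Banach spaces. He proved linear convergence under quadratic functional growth [13], measured in semi-norms that may be tailored to the problem.

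Power laws are harder, since their stiffness degenerates. For subspace correction methods applied to the $p$-Laplacian, Tai and Xu [15] obtained algebraic rates, and Lee and Park [11] proved asymptotically linear convergence of additive Schwarz methods. In [5, Sect. 6], alternating minimization is tested on a $p$-Laplace system coupled with a non-Newtonian Darcy law, with $p=q=3/2$. The error decays linearly and almost independently of the mesh. This is attributed there to problem-dependent norms, but no proof is given.

The aim of this work is to determine when this behavior occurs, and why. We use multilinear elements on uniform Cartesian grids (Sect. 2) and obtain the following results.

- Tailored norms are not the explanation. For $p<2$ and $1/p-1/q\le1/d$, we find the exact order of the worst-case contraction factor. In the setting of the experiment it is $1-\Theta(h^{2/3})$ (Sect. 3).
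- In the plane, with sliding walls and $p\le2$, regular initial guesses never lead to this worst case. Convergence is linear and mesh-independent for every $q$ and every bounded load, without any weak coupling condition (Sect. 4).
- For the full-gradient model on the clamped square, with $p,q<2$, the same holds from the zero guess if the load is small (Sect. 5).
- With sliding walls, a mesh-independent algebraic rate holds in three dimensions for $p<2$ and regular guesses. For $p>2$, mesh-independent linear convergence fails already in the plane (Sect. 6).

To our knowledge, the second result is the first mesh-independent linear rate for a splitting scheme with a power-law solid. Instead of a growth condition on the energy, its proof uses a regularity property of the iterates, which prevents the error from concentrating. The tools are classical: difference quotients and Morrey's theorem [9], Widman's hole filling [16], and Ladyzhenskaya's inequality [10]. Related estimates for finite elements appear in [8]. The new step is to run a local energy estimate along the iteration, on squares that shrink with the iteration index.

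## 2 Alternating minimization for power-law poroelasticity

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$. Let $p,q\in(1,\infty)$, $\mu,\kappa>0$ and $f\in L^\infty(\Omega;\mathbb R^d)$. We minimize
$$H(u,w)=\int_\Omega \frac12|\operatorname{div}(u+w)|^2+\frac\mu p|Eu|^p+\frac\kappa q|w|^q-f\cdot u. \tag{1}$$
The strain $Eu$ is either $\nabla u$ or its symmetric part. Problem (28) of [5] is the case $d=2$, $E=\nabla$, once its coupling constants are absorbed into the displacement $u$ and the flux $w$.

Divide $\Omega$ into cells of side $h=1/n$, $n\ge2$. Let $W_h$ be the space of continuous, cellwise multilinear vector fields with zero normal component on $\partial\Omega$. For the displacement we consider two boundary conditions:

- (S) *Sliding walls:* $U_h=W_h$.
- (C) *Clamped walls*, as in [5]: $U_h=\{u\in W_h: u=0\text{ on }\partial\Omega\}$.

Since $u_i=0$ on $\{x_i=0\}$, we have $\|u\|_1\le C\|Eu\|_1$. Hence $H$ is strictly convex and has a unique minimizer $(u^*,w^*)\in U_h\times W_h$, with value $H^*\le0$. Moreover, an upper bound on $H$ bounds $\|Eu\|_p$ and $\|w\|_q$ independently of $h$.

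---

**Algorithm 1** Alternating minimization for (1)

**Initialization:** Choose $u^0\in U_h$ and let $w^0=\arg\min_{W_h}H(u^0,\cdot)$.

**General step:** For $k\ge0$, let $u^{k+1}=\arg\min_{U_h}H(\cdot,w^k)$ and $w^{k+1}=\arg\min_{W_h}H(u^{k+1},\cdot)$.

---

To a pair $(u,w)$ we associate
$$\theta=\operatorname{div}u,\quad \eta=\operatorname{div}w,\quad X=Eu,\quad S=\mu|X|^{p-2}X,\quad V=|X|^{p/2-1}X,\quad Y=|w|^{q/2-1}w,$$
and these inherit the superscripts of $u$ and $w$. We put $\delta_k=H(u^k,w^k)-H^*$ and $e^k=\theta^k-\theta^*$. Conjugate exponents are denoted by $p',q'$. **The constants $c,C>0$ never depend on $h$ or $k$.**

The optimality conditions are
$$\int \kappa|w^k|^{q-2}w^k\cdot z+(\theta^k+\eta^k)\operatorname{div}z=0\qquad(z\in W_h), \tag{2}$$
$$\int S^{k+1}:\nabla v+(\theta^{k+1}+\eta^k)\operatorname{div}v=\int f\cdot v\qquad(v\in U_h). \tag{3}$$
As $U_h\subset W_h$, subtraction gives
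$$\int\big(S^{k+1}+(\theta^{k+1}-\theta^k)I\big):\nabla v=\int g^k\cdot v,\qquad g^k:=f+\kappa|w^k|^{q-2}w^k. \tag{4}$$
The constant sequence $(u^*,w^*)$ also satisfies (2)–(4).

We use the standard equivalences, cf. [7],
$$\big||A|^aA-|B|^aB\big|\simeq(|A|+|B|)^a|A-B|\qquad(a>-1), \tag{5}$$
$$(|A|^{r-2}A-|B|^{r-2}B)\cdot(A-B)\simeq(|A|+|B|)^{r-2}|A-B|^2\qquad(r>1). \tag{6}$$
The Bregman distance of $|\cdot|^r$ is also equivalent to the quantities in (6). Expanding $H$ at its minimizer therefore yields
$$\delta_k\ge c\|V^k-V^*\|_2^2\ge c\int(|X^k|+|X^*|)^{p-2}|e^k|^2. \tag{7}$$

The next lemma is essentially known. Part (i) is the nonexpansiveness of proximal maps, cf. [1], and part (iii) is the descent argument of [2, 5].

**Lemma 1** *For all $k\ge0$:*

(i) $\|e^{k+1}\|_2\le\|e^k\|_2$.

(ii) $\|\theta^{k+1}-\theta^k\|_2^2\le2(\delta_k-\delta_{k+1})$.

(iii) *If $\|e^k\|_2^2\le\Lambda\delta_k$ with $\Lambda\ge1$, then $\delta_{k+1}\le(1-\frac1{2\Lambda})\delta_k$.*

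**Proof** Subtract the stationary versions of (2) and (3), and test with $w^k-w^*$ and $u^{k+1}-u^*$. By (6), $\|e^{k+1}\|_2\le\|\eta^k-\eta^*\|_2\le\|e^k\|_2$. Part (ii) follows by expanding $H(\cdot,w^k)$ at its minimizer.

For (iii), let $\mathcal E(u)=\int\frac\mu p|Eu|^p-f\cdot u$ and $a=\mathcal E(u^*)-\mathcal E(u^k)-\int(\theta^k+\eta^k)e^k$. Convexity and (2) give $a\le-\delta_k$. For $t\in[0,1]$,
$$\delta_{k+1}\le H\big(u^k+t(u^*-u^k),w^k\big)-H^*\le\delta_k+ta+\tfrac{t^2}2\|e^k\|_2^2 .$$
Take $t=1/\Lambda$. $\square$

## 3 Mesh-dependent convergence in the worst case

We begin with arbitrary initial guesses near the solution. For $\tau>0$, let $\lambda_h(\tau)$ be the supremum of $\delta_1/\delta_0$ over all $u^0$ with $0<\delta_0\le\tau$.

**Theorem 1** (Exact order of the worst-case factor) *Assume (S) or (C), $1<p<2$ and $1/p-1/q\le1/d$. Put $\nu=d(2-p)/p$. For every $\tau>0$ there are $c,C>0$ such that*
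$$c\,h^\nu\le1-\lambda_h(\tau)\le C\,h^\nu .$$

**Proof** If $\delta_k\le\tau$, then (7) and Hölder's inequality give
$$\|e^k\|_p^2\le C\delta_k\,\big\||X^k|+|X^*|\big\|_p^{2-p}\le C\delta_k. \tag{8}$$
The inverse inequality $\|e^k\|_2^2\le Ch^{-\nu}\|e^k\|_p^2$ and Lemma 1(iii) prove the first bound.

For the second, let $b$ be the hat function of an interior node and $B$ its support. Put $v=(\varepsilon h^{1-d/p}b,0,\dots,0)$ and $u^0=u^*+v$. The assumption on $q$ gives $\|\nabla v\|_p+\|v\|_q\le C\varepsilon$. For a fixed small $\varepsilon>0$ it follows that
$$\delta_0\le H(u^*+v,w^*-v)-H^*\le\tau .$$
Also $\|e^0\|_{L^p(B)}=c_0>0$, independently of $h$. By Hölder's inequality and Lemma 1(ii),
$$\|e^k-e^0\|_{L^p(B)}^2\le Ch^\nu\|\theta^k-\theta^0\|_2^2\le Ch^\nu k\tau .$$
Thus $\|e^k\|_p\ge c_0/2$ for $k=\lfloor c_1h^{-\nu}\rfloor$, if $c_1$ is small. By (8), $\lambda_h(\tau)^k\tau\ge\delta_k\ge c$. This implies $1-\lambda_h(\tau)\le Ch^\nu$. $\square$

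The linear rates in [5, Theorems 1 and 2] hold for every initial guess. Whichever semi-norms are chosen, they therefore cannot give a factor better than $1-Ch^{2/3}$ for $d=2$ and $p=q=3/2$.

## 4 Mesh-independent linear convergence in the planar sliding case

We now assume (S) and $1<p\le2$. Extend all fields to the torus $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$, making the $i$-th component odd in $x_i$ and even in the other variables. Let $\mathcal V_h$ be the space of all continuous, cellwise multilinear fields on $\mathbb T$. Averaging a test function over the reflections shows that (2)–(4) hold on $\mathbb T$ for all test functions in $\mathcal V_h$. Norms are taken over $\mathbb T$ from now on, which only changes constants.

Let $D_j$ and $D_j^-$ be the forward and backward difference quotients with step $h$ in direction $j$. Put $D=(D_j)_j$ and $\Delta_h=\sum_jD_j^-D_j$. These operators commute with derivatives, and $\Delta_h$ maps $\mathcal V_h$ to itself. The initial guess is assumed to be regular:

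- (I) $H(u^0,w^0)\le R$ and $\|\theta^0\|_2+\|D\theta^0\|_2\le R$.

In particular, $u^0=0$ satisfies (I) with $R=0$.

**Theorem 2** (Mesh-independent linear convergence) *Let $d=2$, $1<p\le2$ and $1<q<\infty$, and assume (S) and (I). There is $\lambda<1$, depending only on $p,q,\mu,\kappa,\|f\|_\infty$ and $R$, such that for all $h$ and all $k\ge0$*
$$H(u^{k+1},w^{k+1})-H^*\le\lambda\,\big(H(u^k,w^k)-H^*\big).$$

The proof rests on five lemmas. The first three hold for $d\in\{2,3\}$.

### 4.1 Global estimates

Let $B_\rho(x)$ be the cube with center $x$ and side $2\rho$. Let $\omega(x)\subset B_{2h}(x)$ be the block of $3^d$ cells centered at the cell containing $x$. For a bounded function $F$ we define:

- $\Gamma F(x)=h^{-1}\operatorname{ess\,osc}_{\omega(x)}F$;
- $[F](x)$, the root mean square of $|F|$ over $\omega(x)$;
- $\tilde F(x)$, the mean of $F$ over $B_h(x)$.

Then
$$|F-\tilde F|\le h\Gamma F,\qquad|\nabla\tilde F|\le C\,\Gamma F,\qquad\|[F]\|_{L^2(B_\rho)}\le C\|F\|_{L^2(B_{\rho+2h})}. \tag{9}$$

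Put $s=2/p-1\in[0,1)$, so that $X=|V|^sV$ and $S=\mu|V|^{-s}V$. For $u\in\mathcal V_h$ write
$$G=\Gamma V,\qquad N(x)=\operatorname{ess\,sup}_{\omega(x)}|V|\le|V(x)|+hG(x).$$
Equivalence of norms for polynomials on a cell gives $\|N\|_r\le C\|V\|_r$ for $r\ge2$.

**Lemma 2** *For $u\in\mathcal V_h$ we have, pointwise,*
$$|\Delta_hu|+|D_j\nabla u|+|D^-_j\nabla u|\le C\,\Gamma(\nabla u)\le CN^sG,\qquad G\le C[DV].$$

**Proof** The first inequality follows from the definitions. Fix a block $\omega$, and let $\omega_j$ be the set of points of $\omega$ whose shift by $h$ in direction $j$ lies in $\omega$.

Suppose that $D_jX=0$ on $\omega_j$ for every $j$. Then $D_ju$ is an infinitesimal rigid motion on $\omega_j$. The constant tensor $D_iD_ju_l$ is thus skew in $(i,l)$ and symmetric in $(i,j)$, so it vanishes. Hence each $D_ju$ is constant on $\omega_j$, and $u$ is affine on $\omega$. Comparing semi-norms on a finite-dimensional space and scaling, we obtain
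$$\Gamma(\nabla u)\le C\sum_j\Big(\frac1{|\omega_j|}\int_{\omega_j}|D_jX|^2\Big)^{1/2}.$$
By (5), $|D_jX|\le CN^s|D_jV|$ on $\omega_j$. Therefore $\Gamma(\nabla u)\le CN^s\min\{G,[DV]\}$.

If $N>0$, compare $V$ on $\omega$ with its value at a point where $|V|\ge N/2$. Then (5) gives $G\le CN^{-s}\Gamma X\le C[DV]$. If $N=0$, then $G=0$. $\square$

**Lemma 3** *Let $F=|Z|^a$, where $a>0$ and $Z$ is multilinear on each cell, possibly discontinuous. Then*
$$\|F\|_r\le C(\|F\|_2+\|DF\|_2) \tag{10}$$
*for every $r<\infty$ if $d=2$, and for $r=6$ if $d=3$. If $d=2$ and $0<\rho\le1$, then also*
$$\|F\|_4^4\le C\Big(\sup_x\|DF\|^2_{L^2(B_\rho(x))}+\rho^{-2}\|F\|_2^2\Big)\|F\|_2^2. \tag{11}$$

**Proof** Let $\Phi$ be the cellwise root mean square of $F$. Then
$$F\le C\Phi\le C\tilde\Phi,\qquad\|\tilde\Phi\|_2\le\|F\|_2,\qquad|\nabla\tilde\Phi|\le C\,\Gamma\Phi\le C[DF].$$
Sobolev's inequality for $\tilde\Phi$ gives (10).

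If $\rho<4h$, then (11) follows from $\|F\|_\infty\le Ch^{-1}\|F\|_2$. Otherwise, tile $\mathbb T$ by squares of side between $\rho/2$ and $\rho$. On each square, Ladyzhenskaya's inequality gives
$$\|\tilde\Phi\|_4^4\le C\big(\|\nabla\tilde\Phi\|_2^2+\rho^{-2}\|\tilde\Phi\|_2^2\big)\|\tilde\Phi\|_2^2 .$$
Use (9) and sum over the squares. $\square$

**Lemma 4** *Under (S) and (I), for all $k\ge0$,*
$$\|D\theta^k\|_2^2+\sum_{j=0}^{k-1}\big(\|DV^{j+1}\|_2^2+\|DY^j\|_2^2\big)\le C(k+1),\qquad\|DV^*\|_2+\|DY^*\|_2\le C.$$

**Proof** Test (2) with $-\Delta_hw^k$ and (3) with $-\Delta_hu^{k+1}$, and sum by parts. Using (5), (6) and $2(a+b)\cdot b=|b|^2-|a|^2+|a+b|^2$, we get
$$c\|DY^k\|_2^2+\|D\eta^k\|_2^2\le\|D\theta^k\|_2^2,$$
$$c\|DV^{k+1}\|_2^2+\|D\theta^{k+1}\|_2^2\le\|D\eta^k\|_2^2+2\|f\|_\infty\|\Delta_hu^{k+1}\|_1 .$$
The energy bound controls $\|N^{k+1}\|_2$. Lemma 2 therefore gives $\|\Delta_hu^{k+1}\|_1\le C\|DV^{k+1}\|_2$. By Young's inequality,
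$$\|D\theta^{k+1}\|_2^2+c\big(\|DV^{k+1}\|_2^2+\|DY^k\|_2^2\big)\le\|D\theta^k\|_2^2+C .$$
Summation gives the first claim. Applying the last inequality to the constant sequence $(u^*,w^*)$ gives the second. $\square$

### 4.2 Local estimates

Let $d=2$. Fix a center $x_0$ and write $B_\rho=B_\rho(x_0)$ and $\mathcal A_\rho=B_{4\rho}\setminus B_\rho$. Let
$$\psi_\rho(x)=\min\{1,(3-|x-x_0|_\infty/\rho)_+\},$$
and let $\bar\psi_\rho$ be the cellwise constant function that agrees with $\psi_\rho$ at cell centers. Note that $\bar\psi_\rho$ is nondecreasing in $\rho$.

**Lemma 5** *Let $u\in\mathcal V_h$ and $T=S+\varphi I$ with $\varphi\in L^2$. Suppose that $\int T:\nabla v=\int g\cdot v$ for all $v\in\mathcal V_h$. For $4h\le\rho\le1/4$ and every constant matrix $Q$,*
$$\int\bar\psi_\rho\big(c|DV|^2+D\varphi\cdot D\theta\big)\le C\int_{B_{4\rho}}|g|N^sG+\frac C\rho\int_{\mathcal A_\rho}|T-Q|N^sG. \tag{12}$$

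**Proof** Omit the index $\rho$. Put $z=-\Delta_hu$, and let $v$ be the nodal interpolant of $\psi z$. It is supported in $B_{4\rho}$, and $|v|\le CN^sG$ by Lemma 2. On each cell, $v-\bar\psi z$ is the interpolant of $(\psi-\bar\psi)z$. Hence
$$|\nabla v-\bar\psi\nabla z|\le C\rho^{-1}\mathbf 1_{\mathcal A}N^sG .$$
Since $\int Q:\nabla v=0$, testing with $v$ bounds $\int\bar\psi\,(T-Q):\nabla z$ by the right side of (12). Summation by parts gives
$$\int\bar\psi\,(T-Q):\nabla z=\sum_j\int\bar\psi\,D_jT:D_j\nabla u+\sum_j\int(D_j^-\bar\psi)(T-Q):D_j^-\nabla u .$$
By Lemma 2, the modulus of the last sum is also bounded by the right side of (12). Finally, (5) and (6) give $D_jT:D_j\nabla u\ge c|D_jV|^2+D_j\varphi\,D_j\theta$. $\square$

For $\beta\in(0,1)$ we use the Morrey norm
$$\|F\|_{\mathcal M}=\sup\{\rho^{-\beta}\|F\|_{L^2(B_\rho(x))}:x\in\mathbb T,\ h\le\rho\le1\}.$$
By Hölder's inequality, $\|F\|_{\mathcal M}\le C\|F\|_r$ whenever $\beta\le1-2/r$.

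**Lemma 6** *There is $\beta_0\in(0,1/2]$ such that the following holds for $0<\beta\le\beta_0$. Let $u\in\mathcal V_h$ satisfy $\int S:\nabla v=\int g\cdot v$ for all $v\in\mathcal V_h$, and put $\gamma=\|g\|_{\mathcal M}$. Then*
$$\|X\|_\infty+\|\Gamma(\nabla u)\|_{\mathcal M}\le C\gamma^{p'-1},\qquad|V(x)-V(y)|\le C\gamma^{p'/2}(|x-y|+h)^\beta .$$

**Proof** Put $M=\|V\|_\infty<\infty$ and $K=M^s\gamma$. Testing with $-\Delta_hu$ and using Lemma 2 gives $\|G\|_2\le CK$. Next, test with $u$ minus its mean. The inequalities of Poincaré and Korn on $\mathbb T$ give $\|V\|_2^2\le C\gamma\|X\|_2$, so $\|V\|_2\le CK$.

Let $4h\le\rho\le1/4$, and let $V_0$ be the mean of $\tilde V$ over $\mathcal A_\rho$. By (9) and Poincaré's inequality,
$$\|V-V_0\|_{L^2(\mathcal A_\rho)}\le C\rho\|G\|_{L^2(\mathcal A_\rho)}.$$
Take $Q=\mu|V_0|^{-s}V_0$. Then (5) and $N\le|V|+hG$ imply
$$|S-Q|N^s\le C\big(|V-V_0|+|V-V_0|^{1-s}(hG)^s\big)\le C(|V-V_0|+hG).$$

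Set $\Psi(\rho)=\int_{B_\rho}G^2$. By Lemma 2 and (9), $\Psi(\rho)\le C\int\bar\psi_\rho|DV|^2$. Lemma 5 with $\varphi=0$ now gives
$$\Psi(\rho)\le C_0\big(\Psi(4\rho)-\Psi(\rho)\big)+CK\rho^\beta\Psi(4\rho)^{1/2},$$
with $C_0$ independent of $\beta$. By Young's inequality,
$$\Psi(\rho)\le\vartheta\,\Psi(4\rho)+CK^2\rho^{2\beta},\qquad\vartheta=\frac{C_0+1/2}{C_0+1}<1 .$$
Choose $\beta_0$ with $4^{2\beta_0}\vartheta<1$ and iterate. Radii above $1/4$ are covered by $\|G\|_2\le CK$, and radii in $[h,4h]$ by monotonicity of $\Psi$. We obtain $\|G\|_{\mathcal M}\le CK$.

Since $G$ is cellwise constant, $G\le CKh^{\beta-1}$. Thus $\|\nabla\tilde V\|_{L^2(B_\rho(x))}\le CK\rho^\beta$ for all $x$ and all $0<\rho\le1$. In the plane, this growth bound implies that $\tilde V$ has $\beta$-Hölder semi-norm at most $CK$, by Morrey's Dirichlet growth theorem [9]. By (9),
$$|V(x)-V(y)|\le CK(|x-y|+h)^\beta .$$
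Together with $\|V\|_2\le CK$, this gives $M\le CM^s\gamma$. As $1/(1-s)=p'/2$, we conclude that $M+K\le C\gamma^{p'/2}$. The remaining claims follow from $|X|=|V|^{2/p}$ and $\Gamma(\nabla u)\le CM^sG$. $\square$

### 4.3 Proof of Theorem 2

*Step 1: the minimizer.* Lemma 4 and (10) bound $Y^*$ in every $L^r$, $r<\infty$. Hence $\|g^*\|_4\le C$. Apply Lemma 6 with $\beta=\beta_0$ to the stationary version of (4). With $\sigma=\beta_0(1-s)>0$, it yields
$$\|X^*\|_\infty+\|D\theta^*\|_2\le C,\qquad|S^*(x)-S^*(y)|\le C(|x-y|+h)^\sigma. \tag{13}$$
By Lemma 1(i), $\|e^k\|_2\le C$. The function $t\mapsto(1+t)^{p-2}t^2$ is increasing, so (5), (7) and (13) give
$$\delta_k\ge c\int(1+|e^k|)^{p-2}|e^k|^2. \tag{14}$$

*Step 2: a criterion against concentration.* For $0<\rho\le1$, put
$$K_k(\rho)=1+\sup_x\|De^k\|_{L^2(B_\rho(x))}+\rho^{-1}\|e^k\|_2 .$$
By (11),
$$\int_{\{|e^k|>t\}}|e^k|^2\le t^{-2}\|e^k\|_4^4\le Ct^{-2}K_k(\rho)^2\|e^k\|_2^2 .$$
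If $t$ is a large fixed multiple of $K_k(\rho)$, the set $\{|e^k|\le t\}$ therefore carries at least half of $\|e^k\|_2^2$. Now (14) implies
$$\|e^k\|_2^2\le CK_k(\rho)^{2-p}\,\delta_k. \tag{15}$$
By Lemma 1(iii), it suffices to find radii $\rho_k$ with $K_k(\rho_k)\le C$.

*Step 3: a preliminary rate.* Lemma 4 and (13) give $K_k(1)\le C(k+1)^{1/2}$. Hence $\delta_{k+1}\le(1-c(k+1)^{p/2-1})\delta_k$. Using (15) once more, we obtain
$$\delta_k+\|e^k\|_2^2\le C\exp(-ck^{p/2}). \tag{16}$$

For $k\ge1$, let $T^k=S^k+(\theta^k-\theta^{k-1})I$. We have $|S|\le C(1+|V|)$ and $|g^k|\le C(1+|Y^k|^2)$. Lemmas 2–4 thus give, for each $r<\infty$,
$$\|G^k\|_2+\|(N^k)^s\|_r+\|T^k-S^*\|_8\le C(k+1)^{1/2},\qquad\|g^{k-1}\|_8\le C(k+1). \tag{17}$$
By (5), (7) and Lemma 1(ii),
$$\|T^k-S^*\|_2\le C\big(\delta_k^{(1-s)/2}+\delta_{k-1}^{1/2}\big).$$
Interpolation between $L^2$ and $L^8$, together with (16), gives
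$$\|T^k-S^*\|_4\le C\exp(-ck^{p/2}). \tag{18}$$

*Step 4: shrinking squares.* Put $\rho_k=(k+4)^{-8/\sigma}$. Fix $x_0$ and define
$$J_k=\int\bar\psi_{\rho_k}|D\theta^k|^2 .$$
Let $k\ge1$ and $\rho_k\ge4h$. Apply Lemma 5 to (4) with $u=u^k$ and $\varphi=\theta^k-\theta^{k-1}$, taking for $Q$ a value of $S^*$ in $B=B_{4\rho_k}$. We have $2D\varphi\cdot D\theta^k\ge|D\theta^k|^2-|D\theta^{k-1}|^2$ and $\bar\psi_{\rho_k}\le\bar\psi_{\rho_{k-1}}$. Hence
$$J_k-J_{k-1}\le C\|G^k\|_2\,\Big\|(N^k)^s\Big(|g^{k-1}|+\frac{|S^*-Q|}{\rho_k}+\frac{|T^k-S^*|}{\rho_k}\Big)\Big\|_{L^2(B)}.$$
By Hölder's inequality and (13), the three contributions to the last norm are at most constant multiples of
$$\rho_k^{1/2}\|(N^k)^s\|_8\|g^{k-1}\|_8,\qquad\rho_k^{\sigma/2}\|(N^k)^s\|_{4/\sigma},\qquad\rho_k^{-1}\|(N^k)^s\|_4\|T^k-S^*\|_4 .$$
With (17) and (18), we arrive at
$$J_k-J_{k-1}\le C(k+1)^2\rho_k^{\sigma/2}+C(k+1)\rho_k^{-1}\exp(-ck^{p/2})\le C(k+1)^{-2}.$$
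These increments are summable, and $J_0\le R^2$. In view of (13), it follows that $\|De^k\|_{L^2(B_{\rho_k}(x_0))}\le C$, uniformly in $x_0$, as long as $\rho_k\ge4h$.

If $\rho_k<4h$, then $\|De^k\|_2\le Ch^{-1}\|e^k\|_2\le C\rho_k^{-1}\|e^k\|_2$. Finally, (16) gives $\rho_k^{-1}\|e^k\|_2\le C$ for every $k$. Thus $K_k(\rho_k)\le C$ for all $k\ge0$ and all $h$. $\square$

**Corollary 1** (The undiscretized problem) *Let $d=2$ and $1<p\le2$. Consider (1) for $u\in W^{1,p}$ and $w\in L^q$, both with divergence in $L^2$ and zero normal trace. The iteration started from $u^0=0$ satisfies the estimate of Theorem 2, with $H^*=\inf H$.*

**Proof** Reflection and mollification show that smooth symmetric fields are dense in both spaces. Their nodal interpolants converge in $W^{1,\infty}$. So the discrete minima converge to $\inf H$ as $h\to0$.

Suppose that the divergences of the $k$-th discrete fluxes converge in $L^2$ to $\operatorname{div}w^k$, and that their $L^q$ norms converge to $\|w^k\|_q$. This holds for $k=0$. By density, the next discrete displacements form a minimizing sequence for $H(\cdot,w^k)$. The quadratic term forces their divergences to converge in $L^2$, so their energies $\mathcal E$ converge too. The flux step is treated in the same way.

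By induction, the discrete energies converge for each $k$. We may therefore let $h\to0$ in Theorem 2. $\square$

**Remark 1** (Sources) Time stepping leads to the coupling term $\frac12|\operatorname{div}(u+w)-m|^2$. Theorem 2 remains valid for $m\in H^1(\Omega)$, with $\lambda$ also depending on $\|m\|_{H^1}$. Indeed, (2)–(4) are unchanged if $\eta=\operatorname{div}w-m$. The only new term is $\int D(\theta^k+\eta^k)\cdot Dm$ in the proof of Lemma 4. Up to a constant, it is absorbed by the square $\|D(\theta^k+\eta^k)\|_2^2$ discarded there.

## 5 Linear convergence in the clamped case

For clamped walls we use the odd reflection. It does not preserve the coupling term, which we therefore treat as a perturbation.

**Theorem 3** (Small loads) *Let $d=2$, $E=\nabla$ and $p,q\in(1,2)$. Assume (C) and $u^0=0$. There is $f_0=f_0(p,q,\mu,\kappa)>0$ such that $\|f\|_\infty\le f_0$ implies $\delta_{k+1}\le\delta_k/2$ for all $h$ and $k$.*

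**Proof** Extend displacements and loads to $\mathbb T$ so that all components are odd in both variables. Let $\mathcal P(g)\in U_h$ be the solution of $\int_\Omega S:\nabla v=\int_\Omega g\cdot v$ for all $v\in U_h$. It depends continuously on $g$. Its extension solves the same equation on $\mathbb T$ for all $v\in\mathcal V_h$.

Take $\beta=\min\{\beta_0,1-2/q'\}$, and equip $U_h$ with the norm $\|y\|_\sharp=\|\Gamma(\nabla y)\|_{\mathcal M}$. By Lemma 6,
$$\|\nabla\mathcal P(g)\|_\infty+\|\mathcal P(g)\|_\sharp\le C\|g\|_{\mathcal M}^{p'-1}. \tag{19}$$

For each interior node $a$, let $b_a$ be its hat function. Choose $b_a^\circ$, supported in one adjacent cell, with $|b_a^\circ|\le Ch^{-2}$ and $\int b_a^\circ v=v(a)$ for all bilinear $v$. Define
$$Ly=\sum_a\Big(\int_\Omega\operatorname{div}y\,\nabla b_a\Big)b_a^\circ .$$
Then $\int_\Omega Ly\cdot v=\int_\Omega\operatorname{div}y\operatorname{div}v$ for $v\in U_h$. Since $\int\nabla b_a=0$, we have $|Ly|\le C\,\Gamma(\nabla y)$, and so $\|Ly\|_{\mathcal M}\le C\|y\|_\sharp$. By (4) and strict monotonicity, $u^{k+1}$ is the only fixed point of
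$$y\mapsto\mathcal P\big(g^k-L(y-u^k)\big).$$

Let $\varepsilon>0$. The iterates and the minimizer have nonpositive energy, so their fluxes satisfy $\|w\|_q^q\le Cf_0^{p'}$. For small $f_0$, this gives $\|g^k\|_{\mathcal M}\le\varepsilon$ and $\|g^*\|_{\mathcal M}\le\varepsilon$.

Suppose that $\|u^k\|_\sharp\le\varepsilon$. By (19), the map above sends the ball $\|y\|_\sharp\le\varepsilon$ into the ball of radius $C\varepsilon^{p'-1}$. As $p'>2$, this radius is at most $\varepsilon$ when $\varepsilon$ is small. Brouwer's theorem then gives $\|u^{k+1}\|_\sharp\le\varepsilon$.

By induction and (19), $|X^k|+|X^*|\le C\varepsilon^{p'-1}$ for all $k$. For small $\varepsilon$, (7) yields $\|e^k\|_{L^2(\Omega)}^2\le\delta_k$. Apply Lemma 1(iii) with $\Lambda=1$. $\square$

## 6 Algebraic rates in three dimensions and for $p>2$

We return to sliding walls. In three dimensions, the global estimates alone give a mesh-independent rate. For $p=3/2$ it is $O(k^{-6})$.

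**Theorem 4** (Three dimensions) *Let $d=3$ and $1<p<2$, and assume (S) and (I). Then $\delta_k\le Ck^{-2p/(2-p)}$ for all $h$ and all $k\ge1$.*

**Proof** We may assume that $\delta_{k+1}>0$. By Lemma 4, at least half of the indices $j\in\{1,\dots,k\}$ satisfy $\|DV^j\|_2\le C$. For such $j$, (10) bounds $Z=|X^j|+|X^*|$ in $L^{3p}$. Splitting the domain according to whether $Z\le t$, and using (7), we get
$$\|e^j\|_2^2\le Ct^{2-p}\delta_j+Ct^{2-3p}.$$
The choice $t=\delta_j^{-1/(2p)}$ gives $\|e^j\|_2^2\le C\delta_j^{1-a}$, where $a=(2-p)/(2p)$. Lemma 1(iii) yields $\delta_{j+1}\le(1-c\delta_j^a)\delta_j$, and thus $\delta_{j+1}^{-a}\ge\delta_j^{-a}+ac$. For the other indices, $\delta_{j+1}\le\delta_j$. Summation gives $\delta_{k+1}^{-a}\ge ck$, and $\delta_1\le C$ completes the proof. $\square$

The restriction $p\le2$ in Theorem 2 cannot be removed, even for smooth data.

**Theorem 5** (Sharpness of the range of $p$) *Let $d=2$, $p>2$ and $1<q<\infty$. Assume (S) and $u^0=0$. There is a smooth load $f$, independent of $h$, such that for all $k\ge1$*
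$$\sup_h\delta_k\ge c\,k^{-(2p-1)/(p-2)}.$$

**Proof** Take $f=(\phi(x_1),0)$, where $\phi$ is smooth, symmetric about $1/2$, equal to $1$ near $1/2$, and $0\le\phi\le1$. The subproblems on $\mathbb T$ are uniquely solvable, up to constant displacements. By invariance under grid translations in $x_2$ and under reflections, all iterates and the minimizer have the form $(y(x_1),0)$, with $y$ symmetric about $1/2$.

Their energies are nonpositive, so on $\Omega$
$$\tfrac12\|\theta+\eta\|_2^2+\tfrac\mu p\|\theta\|_p^p\le\|\phi\|_1\|\theta\|_p .$$
Also $\|w\|_\infty\le\|\eta\|_2$. If $\|\phi\|_1$ is small enough, it follows that $|g^k-f|\le1/2$ and $|g^*-f|\le1/2$ for all $h$ and $k$.

Let $n$ be even and large. Let $t_k$ and $t_*$ be the values of $\theta^k$ and $\theta^*$ in the column of cells immediately to the left of $x_1=1/2$. Test (4) with $(b(x_1),0)$, where $b$ is the one-dimensional hat function at $1/2$. Since the dilations are odd about $1/2$,
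$$2\big(\mu|t_{k+1}|^{p-2}t_{k+1}+t_{k+1}-t_k\big)=\int_0^1g_1^k\,b\,dx_1 .$$
Hence $|t_{k+1}|\le|t_k|+h$, and so $|t_k|\le kh$. The stationary equation gives $t_*\ge(h/(4\mu))^{1/(p-1)}$.

Choose $n$ comparable to a large fixed multiple of $k^{(p-1)/(p-2)}$. Then $|t_k|\le t_*/2$, and (7) gives
$$\delta_k\ge c\|e^k\|_p^p\ge ch\,t_*^p\ge ch^{(2p-1)/(p-1)}\ge ck^{-(2p-1)/(p-2)}.\qquad\square$$

## 7 Discussion and concluding remarks

For power-law poroelasticity on the square with sliding walls, discretized by bilinear elements, we have determined when alternating minimization from the zero guess converges linearly and independently of the mesh. It does so for all bounded loads if and only if $p\le2$, whatever the flow exponent.

For $p<2$ and $1/p-1/q\le1/2$, no contraction estimate on sublevel sets can give this result, since the best such factor tends to $1$ as $h\to0$. The slow initial errors are concentrated spikes of dilation. The iteration converges fast because it does not create such spikes from regular data.

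Several questions remain open. For clamped walls we have treated only small loads. The threshold $f_0$ is not explicit, so we do not claim that it covers the particular load used in [5]. Larger loads appear to require gradient bounds for $p$-Stokes type systems at clamped corners. In three dimensions, we do not know whether the rate of Theorem 4 can be improved to a linear one. Finally, the regularity estimates use the translation invariance of the grid, and the local ones also use $U_h\subset W_h$. Unstructured meshes and mixed flux elements are therefore not covered.
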